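# A strongly convergent bundle method and a quadratic separation from classical first-order methods under a source condition

Claude

*Autonomous unpublished manuscript*

**Abstract** A bundle method can be made to converge strongly, to the solution closest to its initial point, by projecting that point onto outer approximations of the solution set. We show that this device can double the exponent of the convergence rate in function values. Consider convex problems with Hölder smoothness of order $\nu\in[0,1]$ that satisfy a source condition of order $\theta\in(0,1/(1+\nu)]$ at the initial point. We give a strongly convergent, limited-memory level bundle method that uses no problem constants. Its error after $k$ oracle calls is $O(k^{-a})$, where $a=(1+3\nu)/(2-(1+\nu)\theta)$, up to a logarithmic factor when $\nu=0$ and $\theta<1$. For each pair $(\nu,\theta)$ we then construct one unconstrained problem in a Hilbert space on which (i) no linear-span method has an exponent larger than $a$, and (ii) no method that queries and moves along nonpositive combinations of past subgradients has an exponent larger than $(1+3\nu)/2$. The second class contains the subgradient method, the classical proximal bundle method and Nesterov's method, with any stepsizes and restarts. For the largest $\theta$, the comparison is $k^{-1}$ against $k^{-1/2}$ for nonsmooth problems, and $k^{-4}$ against $k^{-2}$ for smooth ones.

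**Keywords** Convex optimization, Bundle method, Strong convergence, Source condition, Oracle complexity

**Mathematics Subject Classification** 90C25 · 65K05 · 90C60

## 1 Introduction

We consider the problem

$$f_*:=\min_{x\in X}f(x),\tag{1}$$

where $X$ is a closed convex subset of a real Hilbert space $\mathcal H$, the function $f:\mathcal H\to\mathbb R$ is convex and continuous, and the solution set $\mathcal S_*$ is nonempty. An oracle returns the value of $f$ and one subgradient at any point. Given $x_0\in X$, we write $x_*:=P_{\mathcal S_*}(x_0)$ and $d:=\|x_*-x_0\|$.

A classical bundle method [6] obtains each stability center by taking a step from the previous one. Van Ackooij, Bello Cruz and de Oliveira [1] proposed another rule, in the tradition of Haugazeau [13]; see also [2,3]. Their new center is the projection of $x_0$ onto a set cut out by a linearization of $f$ and by the angular constraint $\langle x_0-\hat x,x-\hat x\rangle\le0$, where $\hat x$ is the current center. They proved that these centers converge strongly to $x_*$ and stay in the ball with diameter $[x_0,x_*]$. No rate is given in [1], and in the experiments reported there the rule needs several times more oracle calls than the classical one.

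This suggests that strong convergence is bought with oracle calls, and is of no use to someone who only wants small function values. We show that the opposite can happen, and that no tuning of the classical methods can then close the gap.

We describe a problem by two exponents. The first is the order $\nu\in[0,1]$ of smoothness. We assume that for every bounded set $C\subseteq X$ there is $M>0$ with

$$f(y)-f(x)-\langle g,y-x\rangle\le M\|y-x\|^{1+\nu}\quad\text{for all }x,y\in C,\ g\in\partial f(x).\tag{2}$$

For $\nu=0$ this follows from the assumption of [1] that $\partial f$ is bounded on bounded sets. The second is the order $\theta\in[0,1]$ of the *source condition*

$$d^2-\|x-x_0\|^2\le\kappa\,(f(x)-f_*)^\theta\quad\text{for all }x\in X.\tag{3}$$

This asks $f$ to grow only as one approaches $x_0$, and it always holds with $\theta=0$. We put

$$b:=\frac{1+3\nu}{2},\qquad a:=\frac{1+3\nu}{2-(1+\nu)\theta}\quad\text{for }(\nu,\theta)\ne(1,1).\tag{4}$$

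Here $k^{-b}$ is the optimal worst-case rate under (2) alone [17,20,22]. The method proposed below has the following properties:

(i) the stability centers, and in fact all points sent to the oracle, converge strongly to $x_*$;

(ii) the stability centers lie in the ball with diameter $[x_0,x_*]$;

(iii) under (3), a center with $f(\hat x)-f_*\le\varepsilon$ is found within $O(\varepsilon^{-1/a})$ oracle calls. There is an extra factor $\log(1/\varepsilon)$ if $\nu=0$ and $\theta<1$, and the bound is $O(\log(1/\varepsilon))$ if $\nu=\theta=1$.

Our main result is that property (iii) is out of reach of the classical methods. Let $X=\mathcal H$. Call a method *conic* if its queries and iterates differ from $x_0$ by nonpositive combinations of the subgradients already computed. Call it *forward* if, in addition, each step between consecutive iterates is such a combination. We prove:

(iii') for each $\nu\in[0,1]$ and $\theta\in(0,1/(1+\nu)]$ there is one function satisfying (2) and (3) on which no forward method, and no Fejér monotone conic method, has error $O(k^{-b'})$ for any $b'>b$.

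When $\theta=1/(1+\nu)$ we have $a=2b$, so the gap is quadratic:

| Problem | Proposed method | Best exponent of a forward method |
|---|---|---|
| nonsmooth: $\nu=0$, $\theta=1$ | $O(k^{-1})$ | $1/2$ |
| smooth: $\nu=1$, $\theta=1/2$ | $O(k^{-4})$ | $2$ |

This is a worst-case comparison. On well-conditioned problems the classical methods can be the faster ones; see Section 5.4.

Several lines of earlier work are close to these results. The examples in [8,11,15] show that FISTA, the proximal point method and alternating projections may converge only weakly. Those are statements about iterates, whereas (iii') bounds the speed of the function values. Rates faster than $k^{-b}$ are known for restarted and bundle methods under error bounds [7,16,23], even with unknown constants [16], but an error bound requires growth in every direction leaving $\mathcal S_*$. For least squares, the gradient method does profit from source conditions [10]. By (iii'), this does not extend to general smooth convex functions.

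Minimal norm and bilevel problems are treated in [4,19,25], with rates that improve under error bounds. For smooth composite problems, strong convergence to $x_*$ together with the rate $o(k^{-2})$ is proved in [24]. If the constants in (2) and (3) are known, the exponent $a$ can also be obtained by solving a suitably tuned Tikhonov regularization, a reduction in the spirit of [4,9]. The content of (iii) is that one algorithm reaches it without these constants while keeping (i) and (ii).

The contributions of this paper are:

- a polynomial separation, on a single explicit function, between a strongly convergent bundle method and all forward or Fejér monotone conic methods (Theorem 2);
- a finite-dimensional version, in which these methods cannot even guarantee the rate $o(k^{-b})$ (Corollary 1);
- a method with properties (i)–(iii) whose subproblems have two linear constraints besides $X$, and which knows none of $f_*,d,\nu,M,\theta,\kappa$ (Theorem 1). For $0<\theta\le1/(1+\nu)$ its exponent is optimal among linear-span methods.

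Section 2 discusses condition (3). The method is stated in Section 3 and analyzed in Section 4. Section 5 contains the lower bounds.

### Notation

We write $B[x,R]$ for a closed ball, $P_C$ for the projection onto $C$, and $(\cdot)_+$ for the componentwise positive part. The distance to the empty set is $+\infty$. We set

$$L(\lambda):=\{x\in X: f(x)\le\lambda\},\qquad W(c,p):=\{x\in\mathcal H:\langle c-p,x-p\rangle\le0\}.$$

Expanding squares gives

$$x\in W(c,p)\iff\|x-p\|^2\le\|x-c\|^2-\|p-c\|^2\iff p\in B\Big[\tfrac{c+x}{2},\tfrac{\|x-c\|}{2}\Big].\tag{5}$$

## 2 The source condition

The point $x_*$ solves the minimal norm problem

$$\min\ \|x-x_0\|^2\quad\text{s.t.}\quad x\in X,\ f(x)\le f_*.\tag{6}$$

Condition (3) bounds the decrease of the optimal value of (6) when its last constraint is relaxed. Inequalities of this type are known in regularization theory as variational source conditions [14].

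**Proposition 1** *Condition (3) holds:*

(a) *with $\theta=0$ and $\kappa=d^2$, for every problem;*

(b) *with $\theta=1$ if and only if $x_*$ minimizes $\kappa f+\|\cdot-x_0\|^2$ over $X$, that is, $\kappa$ is a Lagrange multiplier of (6);*

(c) *with $\kappa=2Kd$, if $\operatorname{dist}(x,\mathcal S_*)\le K(f(x)-f_*)^\theta$ on $X$;*

(d) *with $\theta=1/2$, if $X=\mathcal H$, $f(x)=\frac12\|Ax-y\|^2$ with $A$ bounded and linear, and $x_*-x_0=A^*u$ for some $u$.*

*Proof* Items (a) and (b) are immediate. For (c), use

$$d^2-\|x-x_0\|^2\le2d\,(d-\|x-x_0\|)_+\le2d\operatorname{dist}(x,\mathcal S_*).$$

For (d), combine the general inequality

$$d^2-\|x-x_0\|^2\le2\langle x_*-x_0,x_*-x\rangle\tag{7}$$

with $f(x)-f_*=\frac12\|A(x-x_*)\|^2$. □

If $X=\mathcal H$ and $d>0$, applying (2) and (3) on the segment $[x_0,x_*]$ near $x_*$ shows that $\theta\le1/(1+\nu)$. Thus (iii') covers every positive order that can occur in a nontrivial unconstrained problem.

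### 2.1 Polyhedral problems

The application in [1] is the Lagrangian dual of a unit-commitment problem. If each unit is described by a bounded mixed-integer linear model, then $f$ and $X$ are polyhedral. Problem (6) then has a multiplier [9,18], so $\nu=0$ and $\theta=1$, and (iii) gives the rate $O(1/k)$.

The multiplier can be far smaller than the constant given by Proposition 1(c). For $f(x)=|x_1|+\eta|x_2|$ with $0<\eta\le1$ and $x_0=(1,0)$, one can take $\kappa=2$, whereas the best error bound constant is $K=1/\eta$.

## 3 Strongly convergent level bundle method

The method alternates two tasks. It first looks near the stability center $\hat x$ for a smaller function value. It then looks for a new center that realizes part of this decrease, by projecting $x_0$. One procedure serves for both.

### 3.1 The level procedure

The input consists of $\hat x\in X$, a point $c$ to be projected, a level $\lambda$, a target value $\mu>\lambda$ and a budget $s>0$. The procedure repeats the projection step of [1] with the averaging of the accelerated level methods of Lan [17] and of Chen, Lan, Ouyang and Zhang [5].

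**Procedure** $\mathrm{Level}(c,\lambda,\mu,s)$

Set $p_0=u_0=\hat x$. For $i=1,2,\dots$, with $\tau_i=2/(i+1)$:

1. Set $q_i=(1-\tau_i)u_{i-1}+\tau_ip_{i-1}$ and obtain $f(q_i)$ and $g_i\in\partial f(q_i)$.
2. Set $\mathbb X_i=\{x\in X\cap W(c,p_{i-1}):\ f(q_i)+\langle g_i,x-q_i\rangle\le\lambda\}$. If $\operatorname{dist}(c,\mathbb X_i)^2>\|\hat x-c\|^2+s$, report *failure*.
3. Set $p_i=P_{\mathbb X_i}(c)$ and $u_i=(1-\tau_i)u_{i-1}+\tau_ip_i$. If $f(u_i)\le\mu$, return $u_i$.

Item (c) below follows the analysis in [5,17]. What matters here is that it involves only the increase $s$ of the squared distance to $c$, and not the distance itself.

**Lemma 1** *Suppose that $L(\lambda)\subseteq W(c,\hat x)$, and let $R^2=\|\hat x-c\|^2+s$.*

(a) *If the procedure fails, then $\operatorname{dist}(c,L(\lambda))>R$.*

(b) *Each point $p$ among the $p_i,q_i,u_i$ lies in $X\cap B[c,R]$ and satisfies $L(\lambda)\subseteq W(c,p)$. The distances $\|p_i-c\|$ are nondecreasing.*

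(c) *If (2) holds with constant $M$ on $X\cap B[c,R]$, the procedure stops within $\big\lceil\big(4Ms^{(1+\nu)/2}/(\mu-\lambda)\big)^{1/b}\big\rceil$ iterations.*

*Proof* If $L(\lambda)\subseteq W(c,p_{i-1})$, then $L(\lambda)\subseteq\mathbb X_i$ by convexity of $f$. The characterization of the projection gives $\mathbb X_i\subseteq W(c,p_i)$. By induction these inclusions hold throughout, which proves (a).

Since $p_i\in W(c,p_{i-1})$, relation (5) gives $\|p_i-p_{i-1}\|^2\le\|p_i-c\|^2-\|p_{i-1}-c\|^2$. Hence (b) holds for the $p_i$. It extends to their convex combinations $q_i$ and $u_i$ by the last form of (5).

Suppose that $n$ iterations are made without failure. Then $\sum_{i\le n}\|p_i-p_{i-1}\|^2\le s$. From (2), $p_i\in\mathbb X_i$ and $u_i-q_i=\tau_i(p_i-p_{i-1})$ we get

$$f(u_i)-\lambda\le(1-\tau_i)(f(u_{i-1})-\lambda)+M\tau_i^{1+\nu}\|p_i-p_{i-1}\|^{1+\nu}.$$

Multiply by $i(i+1)$ and sum. Since $i(i+1)\tau_i^{1+\nu}\le4n^{1-\nu}$, Hölder's inequality yields

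$$n(n+1)(f(u_n)-\lambda)\le4M\,n^{1-\nu}\,n^{(1-\nu)/2}s^{(1+\nu)/2}.$$

Thus $f(u_n)-\lambda\le4Ms^{(1+\nu)/2}n^{-b}$, which proves (c). □

### 3.2 The algorithm

Besides $\hat x$, the algorithm keeps a level $f^{\rm lev}$ known to be at least $f_*$, a trial decrease $v$, and a parameter $t$ that plays the role of a proximal parameter.

**Algorithm 1** Strongly convergent level bundle algorithm

**Step 0.** (Initialization) Choose any $t_0,v_0>0$. Set $\hat x\leftarrow x_0$, $f^{\rm lev}\leftarrow f(x_0)$, $t\leftarrow t_0$ and $v\leftarrow v_0$.

**Step 1.** (Local search) If $f^{\rm lev}\le f(\hat x)-v$, go to Step 2. Otherwise call $\mathrm{Level}(\hat x,\ f(\hat x)-2v,\ f(\hat x)-v,\ 4tv)$.

- **Step 1.1.** (Null step) If it fails, set $v\leftarrow v/2$ and start a new iteration at Step 1.
- **Step 1.2.** (New level) Otherwise set $f^{\rm lev}\leftarrow f(\hat x)-v$.

**Step 2.** (Projection of the initial point) Call $\mathrm{Level}(x_0,\ f^{\rm lev},\ f(\hat x)-v/2,\ tv)$.

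- **Step 2.1.** (Descent step) If it returns $u$, set $\hat x\leftarrow u$.
- **Step 2.2.** (Expansion step) If it fails, set $t\leftarrow2t$.

**Step 3.** (Loop) Set $v\leftarrow2v$ and start a new iteration at Step 1.

Each iteration is a null, descent or expansion step, and only a fixed number of vectors is stored. Further constraints from older linearizations may be added to $\mathbb X_i$ without changing any proof. We let the algorithm run indefinitely. In practice, inequality (11) below provides a stopping test.

## 4 Convergence analysis

For the current center we write

$$\Delta:=f(\hat x)-f_*,\qquad\delta:=d^2-\|\hat x-x_0\|^2.$$

We begin with the invariants of the algorithm, which give property (ii).

**Proposition 2** *At the start of every iteration,*

$$f^{\rm lev}\ge f_*,\qquad L(f^{\rm lev})\subseteq W(x_0,\hat x),\qquad f(\hat x)-f^{\rm lev}<2v.\tag{8}$$

*Consequently, property (ii) holds and*

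$$\|\hat x-x_*\|^2\le\delta.\tag{9}$$

*Whenever Step 2 is entered,*

$$v\le f(\hat x)-f^{\rm lev}<2v\quad\text{and}\quad v\le\Delta.\tag{10}$$

*Proof* The relations (8) hold initially, because $W(x_0,x_0)=\mathcal H$. Assume that they hold at the start of an iteration. Lemma 1 applies in Step 1, since $W(\hat x,\hat x)=\mathcal H$.

A null step is made only when $f(\hat x)-f^{\rm lev}<v$, so it preserves (8). Step 1.2 lowers $f^{\rm lev}$ to $f(\hat x)-v$, and a feasible point with value at most this number has just been found. It therefore preserves (8) as well, and (10) follows.

Lemma 1 now applies in Step 2. By its item (b), a new center satisfies the inclusion in (8). The last relation in (8) persists because $f(\hat x)$ does not increase and $v$ is doubled.

Finally $x_*\in L(f^{\rm lev})\subseteq W(x_0,\hat x)$, so (5) gives (ii) and (9). □

### 4.1 Null steps

A null step gives an approximate optimality condition. It also limits the progress that is possible before $t$ changes.

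**Lemma 2** *Suppose that a null step is made at the center $\hat x$ with parameters $(t,v)$. Then*

$$f(\hat x)-f(x)<\max\Big\{2v,\ \sqrt{v/t}\,\|x-\hat x\|\Big\}\quad\text{for all }x\in X.\tag{11}$$

*Moreover:*

(a) *if $\Delta>0$, then $v>\min\{\Delta/2,\ t\Delta^2/\delta\}$;*

(b) *every later center $x'$ obtained before the next expansion step satisfies $f(\hat x)-f(x')<2v$.*

*Proof* By Lemma 1(a), $f>f(\hat x)-2v$ on $X\cap B[\hat x,2\sqrt{tv}]$. This gives (11) inside the ball. For $x$ outside it, apply convexity of $f$ at the point where the segment $[\hat x,x]$ leaves the ball. Item (a) follows from (11) with $x=x_*$, and (9).

For (b), let $A=f(\hat x)-f(x')$ and suppose that $A\ge2v$. At the null step we had $f^{\rm lev}>f(\hat x)-v>f(x')$. Hence $x'\in W(x_0,\hat x)$ by (8).

A descent step with parameters $(t,v')$ lowers the value of the center by at least $v'/2$. By Lemma 1(b), it raises the squared distance from the center to $x_0$ by at most $tv'$. Summing over the descent steps from $\hat x$ to $x'$ and using (5), we obtain

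$$\|x'-\hat x\|^2\le\|x'-x_0\|^2-\|\hat x-x_0\|^2\le2tA.$$

Then (11) gives $A<\max\{2v,\sqrt{2vA}\}\le A$, a contradiction. □

**Proposition 3** *At most 17 iterations start with the same pair $(t,v)$.*

*Proof* Let $I_1<\dots<I_m$ be such iterations. There is no expansion step in $[I_1,I_m)$. On this range each iteration either halves the trial decrease (null step) or doubles it (descent step).

If $I_j$ is a null step, the value $v$ can only be regained by a descent step with trial decrease $v/2$. If $I_j$ is a descent step, it can only be regained by a null step with trial decrease $2v$. So each range $[I_j,I_{j+1})$ contains a null step with trial decrease at most $2v$, and a descent step that lowers $f(\hat x)$ by at least $v/4$.

Lemma 2(b), applied to this null step in $[I_1,I_2)$, gives $(m-2)v/4<4v$. Hence $m\le17$. □

### 4.2 Expansion steps

The next lemma shows that $t$ grows only as far as the problem requires. Put

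$$\bar v:=\max\{v_0,\ 2(f(x_0)-f_*)\},\qquad\bar s:=\max\{t_0\bar v,\ 8d^2\}.$$

**Lemma 3** *At the start of every iteration, $v\le\bar v$ and $tv\le\bar s$. If $t>t_0$, and $\Delta',\delta'$ are the values of $\Delta,\delta$ at the latest expansion step, then*

$$t<4\delta'/\Delta'\quad\text{and}\quad v\le2\Delta'.\tag{12}$$

*Proof* The trial decrease is doubled only after Step 2, where $v\le\Delta$ by (10). Since $\Delta$ never increases, both bounds on $v$ follow.

Consider an expansion step with parameters $(t,v)$, and let $\rho=(f(\hat x)-f^{\rm lev})/\Delta$. By (8) and (10), $\rho\in(0,1]$ and $\rho<2v/\Delta$. The point $\hat x+\rho(x_*-\hat x)$ belongs to $L(f^{\rm lev})$. By convexity of the squared norm, its squared distance to $x_0$ is at most $\|\hat x-x_0\|^2+\rho\delta$.

Lemma 1(a) therefore gives $tv<\rho\delta$, so $t<2\delta/\Delta$ before the doubling. This proves (12). Finally, $tv\le t_0\bar v$ if $t=t_0$, and $tv\le8\delta'\le8d^2$ otherwise. □

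All the balls arising in Lemma 1 are thus contained in $B[x_0,d+2\sqrt{\bar s}]$. Let $M$ be the constant of (2) on the intersection of this ball with $X$. By Lemma 1(c) and (10), an iteration with parameters $(t,v)$ makes at most $4(1+C(t,v))$ oracle calls, where

$$C(t,v):=(16M)^{1/b}\;t^{\frac{1+\nu}{1+3\nu}}\;v^{-\frac{1-\nu}{1+3\nu}}.\tag{13}$$

### 4.3 Convergence

**Theorem 1** *Assume (2). For any $t_0,v_0>0$, Algorithm 1 has properties (i) and (ii). Assume also (3), and let $\mathcal N(\varepsilon)$ be the number of oracle calls made until $f(\hat x)-f_*\le\varepsilon$. Then, as $\varepsilon\to0$,*

$$\mathcal N(\varepsilon)=\begin{cases}O\big(\varepsilon^{-1/a}\log(1/\varepsilon)\big)&\text{if }\nu=0\text{ and }\theta<1,\\ O\big(\log(1/\varepsilon)\big)&\text{if }\nu=\theta=1,\\ O\big(\varepsilon^{-1/a}\big)&\text{otherwise.}\end{cases}$$

*From then on, $\|\hat x-x_*\|^2\le\kappa\varepsilon^\theta$. The implied constants depend only on $\nu,\theta,t_0,v_0$ and on upper bounds for $M$, $\kappa$ and $f(x_0)-f_*$.*

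*Proof* Property (ii) is in Proposition 2, and the distance bound follows from (9) and (3). To bound $\mathcal N(\varepsilon)$ we may enlarge $\kappa$ so that $\kappa\ge t_0\bar v^{1-\theta}$. Let $\varepsilon\le v_0$ and $T:=4\kappa\varepsilon^{\theta-1}$, so that $T\ge t_0$.

We claim that every iteration starting with $\Delta>\varepsilon$ satisfies

$$t\le T,\qquad t\le8\kappa v^{\theta-1},\qquad\frac v\varepsilon\ge\frac t{4T}.\tag{14}$$

If $t=t_0$, the first two inequalities follow from the choice of $\kappa$ and $v\le\bar v$. Otherwise (12) and (3) give $t<4\kappa(\Delta')^{\theta-1}$, and we use $\Delta'>\varepsilon$ and $\Delta'\ge v/2$.

The third inequality holds initially. Descent and expansion steps preserve it, since they do not decrease $v/t$. After a null step, Lemma 2(a) and (3) show that the new trial decrease is

$$\frac v2>\min\Big\{\frac\varepsilon4,\ \frac{t\varepsilon^{2-\theta}}{2\kappa}\Big\}=\min\Big\{\frac\varepsilon4,\ \frac{2t\varepsilon}{T}\Big\}\ge\frac{t\varepsilon}{4T}.$$

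This proves (14).

Put $\xi=t/T$ and $\zeta=v/\varepsilon$. Each ranges over a geometric progression of ratio 2, and

$$t_0/T\le\xi\le1,\qquad\xi/4\le\zeta\le\bar v/\varepsilon,\qquad\xi\zeta^{1-\theta}\le2.$$

There are $O(\log(1/\varepsilon))$ admissible values of $\xi$, and only $O(1)$ if $\theta=1$. For each of them there are $O(\log(1/\varepsilon))$ values of $\zeta$. By Proposition 3 and (13), $\mathcal N(\varepsilon)$ is at most a constant times the sum of the number of admissible pairs and

$$C(T,\varepsilon)\,\Sigma,\qquad\text{where}\quad\Sigma:=\sum_{(\xi,\zeta)}\xi^{\frac{1+\nu}{1+3\nu}}\zeta^{-\frac{1-\nu}{1+3\nu}}.$$

Here $C(T,\varepsilon)$ is a constant times $\varepsilon^{-1/a}$, and is constant if $\nu=\theta=1$. It remains to bound $\Sigma$.

- If $\nu<1$, summing over $\zeta\ge\xi/4$ gives $\Sigma=O\big(\sum_\xi\xi^{2\nu/(1+3\nu)}\big)$. This is $O(1)$ if $\nu>0$ or $\theta=1$, and $O(\log(1/\varepsilon))$ otherwise.
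- If $\nu=1$ and $\theta<1$, then $\xi/4\le\zeta\le(2/\xi)^{1/(1-\theta)}$. Hence $\Sigma=O\big(\sum_\xi\xi^{1/2}\log(2/\xi)\big)=O(1)$.
- If $\nu=\theta=1$, then $\Sigma$ is at most the number of pairs, which is $O(\log(1/\varepsilon))$.

This proves the bound on $\mathcal N(\varepsilon)$.

We turn to (i). Since (3) always holds with $\theta=0$, we have $\Delta\to0$ for every problem. The centers are bounded, and their weak cluster points belong to $\mathcal S_*$. Weak lower semicontinuity of the norm gives $\liminf\|\hat x-x_0\|\ge d$. Hence $\delta\to0$, and $\hat x\to x_*$ by (9).

In Step 2, Lemma 1(b) and (5) give $\|p_i-x_*\|^2\le d^2-\|p_i-x_0\|^2\le\delta$. The same bound holds for the convex combinations $q_i$ and $u_i$.

The points of Step 1 are within $2\sqrt{tv}$ of $\hat x$, so it suffices to show that $tv\to0$. If there are infinitely many expansion steps, then $tv\le8\delta'\to0$ by (12). Otherwise $t$ is eventually constant, and $v\to0$ by Proposition 3 and $v\le\bar v$. □

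## 5 Comparison with classical methods

In this section $X=\mathcal H$ and $x_0=0$.

### 5.1 Classes of methods

A *run* consists of query points $x_0,x_1,\dots$, subgradients $g_k\in\partial f(x_k)$, and iterates $\hat x_0=x_0,\hat x_1,\dots$. For a bundle method, the iterates are the stability centers, repeated while they do not change. The error of the run is

$$\operatorname{err}_k:=\min_{i\le k}f(\hat x_i)-f_*.$$

Let $G_k$ be the convex cone generated by $g_0,\dots,g_{k-1}$, with $G_0=\{0\}$.

**Definition 1** A run is

- a *span run* if $x_k,\hat x_k\in\operatorname{span}G_k$ for all $k$;
- *conic* if $x_k,\hat x_k\in-G_k$ for all $k$;
- *forward* if it is conic and $\hat x_k-\hat x_{k-1}\in-G_k$ for all $k\ge1$;
- a *Fejér run* if it is conic and $\|\hat x_k-z\|\le\|\hat x_{k-1}-z\|$ for all $k\ge1$ and $z\in\mathcal S_*$.

Nothing is assumed about how the coefficients are chosen. They may be random, or selected with full knowledge of $f$. The following methods produce forward runs.

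- The subgradient and gradient methods, with any nonnegative stepsizes.
- The classical proximal bundle method, with any proximal parameters, descent test and bundle compression. Its trial point is $\hat x-tp$, with $p$ a convex combination of past subgradients, and the center either stays or moves to this point.
- Level methods whose next center is the current one or its projection onto a level set of the cutting-plane model.
- Nesterov's method [21], $\hat x_k=x_{k-1}-t_kg_{k-1}$ and $x_k=\hat x_k+m_k(\hat x_k-\hat x_{k-1})$, with any $t_k,m_k\ge0$. This follows by induction, and it includes restarts ($m_k=0$). The same induction covers the heavy ball method.

Algorithm 1 produces conic runs. Indeed, the optimality conditions of the projection express $c-p_i$ as a nonnegative combination of $g_i$ and $c-p_{i-1}$. What distinguishes it from a forward method is that Step 2 can reduce the weights of old subgradients in the center.

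### 5.2 A finite-dimensional block

We use maxima of shifted coordinates, smoothed by infimal convolution, as in the classical lower bounds [12,20]. The new ingredient is the way two such chains are coupled.

Let $\psi\ge0$ be a convex 1-Lipschitz function on a Euclidean space, and let $s\in(0,1]$. Put $E_s\psi:=\psi$ if $\nu=0$, and otherwise

$$E_s\psi(x):=\min_{x'}\Big\{s^\nu\psi(x')+\frac{\|x-x'\|^{1+\nu}}{1+\nu}\Big\}.$$

**Lemma 4** *The function $E_s\psi$ is convex and 1-Lipschitz, and satisfies (2) globally with $M=2$. Moreover:*

(a) *each $g\in\partial E_s\psi(x)$ belongs to $s^\nu\partial\psi(x')$ for some $x'$ such that $\|x-x'\|\le s$ and $x-x'$ is a nonnegative multiple of $g$;*

(b) *$\frac18\psi(x)\min\{s,\psi(x)\}^\nu\le E_s\psi(x)\le\psi(x)$.*

*Proof* The case $\nu=0$ is clear, with $x'=x$. Let $\nu>0$ and $H(u)=\|u\|^{1+\nu}/(1+\nu)$. The gradient $\nabla H(u)=\|u\|^{\nu-1}u$ is $\nu$-Hölder with constant $2^{1-\nu}\le2$.

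An infimal convolution of convex functions is convex. Let $x'$ attain the minimum and put $g=\nabla H(x-x')$. Optimality gives $g\in s^\nu\partial\psi(x')$, so $\|x-x'\|^\nu=\|g\|\le s^\nu\le1$. For every $y$,

$$E_s\psi(y)\le s^\nu\psi(x')+H(y-x')\le E_s\psi(x)+\langle g,y-x\rangle+2\|y-x\|^{1+\nu}.$$

Hence $g$ is the only subgradient at $x$. This proves (a) and the first assertions.

The upper bound in (b) comes from the choice $x'=x$. For the lower bound, either $\psi(x')\ge\psi(x)/2$ or $\|x-x'\|\ge\psi(x)/2$. In each case one of the two terms in the minimum is large enough. □

Fix integers $N>n\ge1$ and a number $r\in(0,1]$. Write $x=(\alpha,\beta,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^n\times\mathbb R^N$, with coordinate vectors $e_\alpha,e_\beta,e_{y_i},e_{z_i}$. Put

$$h=\frac r{\sqrt n},\qquad h_i=\Big(3-\frac in\Big)h,\qquad\sigma=\frac r{48N^{3/2}},$$

and define four convex 1-Lipschitz functions:

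$$\begin{aligned}
\psi_1&=\tfrac12(r-\alpha-\beta)_+,&\psi_2&=\max\Big\{0,\ \frac{r-\alpha}{\sqrt n},\ \max_{i\le n}(h_i-y_i)\Big\},\\
\psi_3&=\tfrac12\max_{i\le N}\Big(\frac\beta{\sqrt N}-z_i-i\sigma\Big)_+,\quad&\psi_4&=\tfrac13\big(\|(z-\sigma\mathbf 1)_+\|-2\beta\big)_+.
\end{aligned}$$

The block function and its distinguished direction are

$$\varphi:=E_1\psi_1+E_{h/(3n)}\psi_2+E_{\sigma/3}\psi_3+E_1\psi_4,\qquad w:=e_\beta+\frac1{\sqrt N}\sum_{i\le N}e_{z_i}.\tag{15}$$

By Lemma 4, $\varphi$ is 4-Lipschitz, satisfies (2) with $M=8$, and has $\varphi(0)\le4$.

The idea is as follows. The term $\psi_1$ pushes $\alpha$ and $\beta$ up together. The closest solution has $\beta=0$, but the piece $(r-\alpha)/\sqrt n$, which would let a method raise $\alpha$ alone, is masked during the first $n$ calls. A method that makes early progress is therefore displaced along $w$. A forward method cannot undo this displacement, and must then work through the long chain in $\psi_3$. The term $\psi_4$ prevents it from skipping that chain with one very long step.

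**Lemma 5** *Let $g\in\partial\varphi(x)$.*

(a) *The vector $-g$ is a nonnegative combination of $e_\alpha$ and of vectors of the forms*

$$e_\alpha+e_\beta,\qquad e_{y_i},\qquad e_{z_i}-e_\beta/\sqrt N,\qquad2e_\beta-u,\tag{16}$$

*where $u$ has only $z$-components and $\|u\|\le1$.*

(b) *If $y_i=z_i=0$ for all $i\ge m$, then the $y_i$- and $z_i$-components of $g$ vanish for all $i>m$.*

(c) *If, in addition, $m\le n$ and $\alpha\ge0$, then the vectors (16) suffice in (a).*

*Proof* The vector $g$ is a sum of subgradients of the four terms in (15). By Lemma 4(a), each is a positive multiple of a subgradient of the corresponding $\psi_j$ at a nearby point $x'$. This gives (a).

For (b), consider $\psi_2$. At $x$, its $m$-th piece $h_m-y_m$ exceeds every piece of higher index by at least $h/n$. Passing to $x'$ changes each piece by at most $h/(3n)$, so no piece of higher index is active at $x'$. The same argument applies to $\psi_3$: the offsets differ by at least $\sigma$, and each $z_i$ changes by at most $\sigma/3$.

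A subgradient of $\psi_4$ at $x'$ has nonnegative $z$-components, and its $i$-th one vanishes unless $z_i'\ge\sigma$. In that case Lemma 4(a) gives $z_i\ge z_i'>0$, so $i<m$.

For (c), at $x$ we have $h_m-y_m\ge2h$ and $(r-\alpha)/\sqrt n\le h$. So the latter piece of $\psi_2$ is not active at $x'$. □

The vector $e_\alpha$ and the vectors (16) all have nonnegative inner product with $w$. Therefore

$$\langle g,w\rangle\le0\quad\text{for every subgradient }g\text{ of }\varphi.\tag{17}$$

It follows that $\langle\hat x_k,w\rangle$ is nondecreasing along a forward run. The same holds along a Fejér run. Indeed, if $\bar x$ is a solution, then so is $\bar x+\lambda w$ for every $\lambda>0$, by (17). Square the Fejér inequality for this point, divide by $\lambda$, and let $\lambda\to\infty$.

**Proposition 4** *Let $0<\theta\le1/(1+\nu)$, $\omega:=r^{1+\nu}n^{-b}/24$ and $c_0:=10^{-5}$.*

(a) *The minimum of $\varphi$ is $0$. Its minimal norm minimizer $\bar x$ satisfies $\|\bar x\|^2\le10r^2$ and*

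$$\|\bar x\|^2-\|x\|^2\le10r^2\,(\varphi(x)/\omega)^\theta\quad\text{for all }x.$$

(b) *Every span run on $\varphi$ has $\operatorname{err}_{n-1}\ge\omega$.*

(c) *Every conic run on $\varphi$ along which $\langle\hat x_k,w\rangle$ is nondecreasing satisfies*

$$\operatorname{err}_n\ge c_0\,r^{1+\nu}\qquad\text{or}\qquad\operatorname{err}_{N-1}\ge c_0\,r^{1+\nu}N^{-b}.$$

*Proof* (a) All four $\psi_j$ vanish at $\bar x=(r,0,(h_i)_i,0)$. Every zero of $\varphi$ has $\alpha\ge r$ and $y_i\ge h_i$, so $\bar x$ has minimal norm. Also $\|\bar x\|^2\le r^2+9nh^2=10r^2$. By (7),

$$\|\bar x\|^2-\|x\|^2\le2r(r-\alpha)+2\sum_ih_i(h_i-y_i)\le8r\sqrt n\,\psi_2(x)=8r^2\,\frac{\psi_2(x)}h.$$

With $\rho:=\min\{1,\psi_2(x)/h\}$ we thus have $\|\bar x\|^2-\|x\|^2\le10r^2\rho$. On the other hand, Lemma 4(b) gives

$$\varphi(x)\ge\frac{\rho h}8\Big(\frac{\rho h}{3n}\Big)^\nu\ge\omega\rho^{1+\nu}.\tag{18}$$

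Since $\rho\le1$ and $(1+\nu)\theta\le1$, we get $\rho\le\rho^{(1+\nu)\theta}\le(\varphi(x)/\omega)^\theta$.

(b) By Lemma 5(b) and induction, the points $x_k$ and $\hat x_k$ of a span run satisfy

$$y_i=z_i=0\quad\text{for all }i>k.\tag{19}$$

For $k<n$ this gives $\psi_2(\hat x_k)\ge h_n=2h$, and (18) applies with $\rho=1$.

(c) By Lemma 5(a), all queries of a conic run have $\alpha\ge0$. By (19) and Lemma 5(c), the vectors $-g_0,\dots,-g_{n-1}$ are nonnegative combinations of the vectors (16). The linear function $2\langle x,w\rangle-\alpha-\beta$ is nonnegative on each vector in (16); for the last one, use $\langle u,w\rangle\le1$. Hence

$$2\langle x,w\rangle\ge\alpha+\beta\quad\text{at }x=\hat x_k,\text{ for all }k\le n.\tag{20}$$

By Lemma 4(b), $\psi_1(x)>r/4$ implies $\varphi(x)\ge c_0r^{1+\nu}$. If $\psi_1(\hat x_k)>r/4$ for all $k\le n$, the first alternative holds. Otherwise let $k_1\le n$ be the first index with $\psi_1(\hat x_{k_1})\le r/4$. At this point $\alpha+\beta\ge r/2$. By (20) and the monotonicity assumption,

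$$\langle\hat x_k,w\rangle\ge r/4\quad\text{for all }k\ge k_1.$$

Let $x=\hat x_k$ with $k_1\le k<N$. If $\psi_4(x)>r/48$, then Lemma 4(b) gives $\varphi(x)\ge c_0r^{1+\nu}$. If not, then $\|(z-\sigma\mathbf1)_+\|\le2\beta+r/16$, and

$$\frac r4\le\beta+\frac1{\sqrt N}\sum_iz_i\le\beta+\|(z-\sigma\mathbf1)_+\|+\sigma\sqrt N\le3\beta+\frac r{16}+\frac r{48}.$$

Thus $\beta\ge r/18$. Since $z_N=0$ by (19),

$$\psi_3(x)\ge\frac1{2\sqrt N}\Big(\frac r{18}-\frac r{48}\Big)\ge\frac r{60\sqrt N}.$$

Lemma 4(b) now gives

$$\varphi(x)\ge\frac18\cdot\frac r{60\sqrt N}\Big(\frac r{144N^{3/2}}\Big)^\nu\ge c_0\,r^{1+\nu}N^{-b}.$$

The iterates before $k_1$ have $\psi_1>r/4$, so they satisfy this bound too. The second alternative follows. □

### 5.3 The separation theorem

Put $\gamma:=b\theta/(2-(1+\nu)\theta)$. For $0<\theta\le1/(1+\nu)$, definition (4) gives

$$(1+\nu)\gamma=a-b\in(0,b].\tag{21}$$

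**Theorem 2** *Let $\nu\in[0,1]$ and $0<\theta\le1/(1+\nu)$. There is a Lipschitz convex function $f$ on $\ell^2$ that has a minimizer, satisfies (2) globally with $M=8$, satisfies (3) at $x_0=0$ with $\kappa=240$, and has the following properties.*

(a) *Algorithm 1 has $\operatorname{err}_k=O(k^{-a})$, with an extra factor $(\log k)^a$ if $\nu=0$ and $\theta<1$.*

(b) *Every span run has $\limsup_kk^{a'}\operatorname{err}_k=\infty$ for all $a'>a$.*

(c) *Every forward run and every Fejér run has $\limsup_kk^{b'}\operatorname{err}_k=\infty$ for all $b'>b$.*

*Proof* For $j\ge1$, let $\varphi_j,w_j,\omega_j,\bar x^j$ be the objects of Section 5.2 for

$$n_j=2^{j^2},\qquad N_j=n_j^{\,j+1},\qquad r_j=4^{-j}n_j^{-\gamma}.$$

Identify $\ell^2$ with the Hilbert sum of the corresponding Euclidean spaces, and set

$$f(x):=\sum_{j\ge1}2^{-j}\varphi_j(x^j).$$

This function is finite, convex and 4-Lipschitz. The $j$-th component of any subgradient of $f$ at $x$ belongs to $2^{-j}\partial\varphi_j(x^j)$. Summing over $j$ therefore gives (2) with $M=8$.

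Since $\sum_jr_j^2<\infty$, we have $f_*=0$ and $x_*=(\bar x^j)_j$. Proposition 4(a) and $\varphi_j(x^j)\le2^jf(x)$ yield

$$d^2-\|x\|^2\le f(x)^\theta\sum_j10\cdot24^\theta\,2^{j\theta}\,4^{-j(2-(1+\nu)\theta)}\le240\,f(x)^\theta.$$

So (3) holds, and (a) follows from Theorem 1.

The $j$-th component of a span run on $f$ is a span run on $\varphi_j$, and likewise for conic runs. By (21),

$$2^{-j}r_j^{1+\nu}\ge32^{-j}n_j^{\,b-a}=n_j^{\,b-a-5/j}.$$

Proposition 4(b) gives $\operatorname{err}_{n_j-1}\ge n_j^{-a-5/j}/24$ for every $j$, which proves (b).

Inequality (17) holds for $f$ and each $w_j$. By the argument following (17), $\langle\hat x_k,w_j\rangle$ is nondecreasing along any forward or Fejér run on $f$. Apply Proposition 4(c) and use $b-a\ge-b$. For every $j$, we obtain

$$\operatorname{err}_{n_j}\ge c_0\,n_j^{-b-5/j}\qquad\text{or}\qquad\operatorname{err}_{N_j-1}\ge c_0\,N_j^{-b-(b+5/j)/(j+1)}.$$

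Both exponents tend to $-b$, which proves (c). □

The separation is already present in finite dimensions, where it holds without any loss in the exponents.

**Corollary 1** *Let $\nu,\theta$ be as in Theorem 2. Let $\mathcal F$ be the class of solvable unconstrained convex problems, in Euclidean spaces of any dimension, that satisfy (2) globally with $M=8$, (3) with $\kappa=240$, and $f(x_0)-f_*\le4$. The bound in Theorem 2(a) holds uniformly on $\mathcal F$. No method producing span runs has error $o(k^{-a})$ uniformly on $\mathcal F$. No method producing forward or Fejér runs has error $o(k^{-b})$ uniformly on $\mathcal F$.*

*Proof* The first assertion follows from Theorem 1. By Proposition 4(a), the block with $r=n^{-\gamma}$ belongs to $\mathcal F$ for all $N>n$. It has $\omega=n^{-a}/24$, so Proposition 4(b) gives the second assertion.

Suppose that a method producing forward or Fejér runs has error $o(k^{-b})$ uniformly on $\mathcal F$. Fix $n$ such that $\operatorname{err}_n<c_0n^{-b}$ on all of $\mathcal F$. Since $r^{1+\nu}\ge n^{-b}$ by (21), Proposition 4(c) provides, for every $N>n$, a problem in $\mathcal F$ with $\operatorname{err}_{N-1}\ge c_0n^{-b}N^{-b}$. This is a contradiction for large $N$. □

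Here a method produces one infinite run for each problem, and is not told in advance when it will be stopped. This matters: with a known budget, a forward method could stay at $x_0$, simulate Algorithm 1, and make a single step at the end.

### 5.4 The cost of the ball property

Neither family dominates the other. On $\mathbb R\times\mathbb R^n$, consider

$$f(\alpha,y)=\max_{i\le n}\,(1-\alpha-y_i)_+,$$

with an oracle that uses the first active index. This function is $\sqrt2$-Lipschitz, satisfies $\operatorname{dist}(x,\mathcal S_*)\le f(x)$, and has $d^2=n/(n+1)$. One subgradient step with unit stepsize from the origin solves the problem.

In a span run, however, $\hat x_k$ has $y_n=0$ for $k<n$. If the run has property (ii), then also $\alpha\le d$, so

$$f(\hat x_k)\ge1-d\ge\frac1{2(n+1)}\quad\text{for all }k<n.$$

For span methods, property (ii) therefore rules out a dimension-free rate better than $1/k$, even on polyhedral problems with a good error bound. This is consistent with the extra oracle calls observed in [1].

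## 6 Concluding Remarks

Projecting the initial point was introduced into bundle methods to obtain strong convergence and to select the minimal norm solution. We have shown that it also changes the attainable rate in function values. Under a source condition, Algorithm 1 reaches the exponent $a$ without knowing any problem constant. On the function of Theorem 2, forward and Fejér monotone conic methods cannot exceed the general exponent $b$, which can be as small as $a/2$.

Three questions remain open. We do not know whether the logarithm for $\nu=0$ and $\theta<1$ can be removed without knowledge of $\theta$. The lower bound for forward and Fejér runs uses the assumption that the queries are conic, and does not cover arbitrary queries. Finally, for constrained problems with $\nu=\theta=1$, Algorithm 1 converges linearly. We have proved no lower bound for projected classical methods in that case, where the gap might be exponential.
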